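# Lenient Regret at All Levels: When Bandits Can Stop Making Mistakes, and How Many They Must Make

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with a compact set of arms under the lenient regret, which charges only plays whose gap exceeds $\epsilon$. We ask when one strategy can keep this regret bounded for every $\epsilon>0$ at once. For any $\sigma$-compact class of continuous reward functions, we prove that this is possible if and only if no member agrees, near its maximizers, with a member that has a larger maximum. The same condition characterizes when the gaps of the played arms can converge to zero almost surely. We then find the exact cost for linear bandits with semialgebraic or analytic features. Every instance has an exponent $p$ that measures how thin its near-optimal sets are. When $p>2$, the best attainable bound on the expected total number of $\epsilon$-suboptimal plays is $(c+o(1))\epsilon^{-p}$, for an explicit constant $c$, and one algorithm attains it at all such instances. For polynomial rewards of degree $n$ with a nondegenerate interior maximum, $p=n$. Finally, we determine the exact tradeoff between this constant and the growth exponent of the standard regret, down to exponent $1/2$.

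## 1 Introduction

In a bandit problem, an agent repeatedly picks an arm and receives a noisy reward. The standard regret charges it for every shortfall from the best arm. Merlis and Mannor (2021) proposed the *lenient regret*, which forgives shortfalls of at most $\epsilon$. For finitely many arms, they showed that it grows logarithmically with the horizon, unless the best mean is within $\epsilon$ of the largest possible reward. They also observed that optimality at one leniency level rules out consistency at smaller levels.

The strongest guarantee in this spirit is *bounded lenient regret at all levels*: for every $\epsilon$, the agent plays $\epsilon$-suboptimal arms only finitely often, in expectation. Such an agent eventually stops making noticeable mistakes, however strict the observer. Two obstacles stand in the way.

**Discarded arms must be rechecked:** An agent that abandons a region after finitely many samples has a positive probability of abandoning the optimum. The usual remedy is to revisit the region forever, which produces infinitely many mistakes.

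**Good arms carry little information:** In a structured problem, near-optimal arms may reveal the rewards of distant ones. But the agent must work in ever smaller near-optimal sets, and the information available there decays to zero.

In this work, we determine when these obstacles can be overcome and, for linear bandits, at what price. For general classes, the only obstruction is a pair of instances that cannot be told apart near the maximizers of one of them (Theorems 1 and 3). For example, one strategy works for all real-analytic reward functions, while none works for all infinitely differentiable ones.

For linear bandits, we prove a counterpart of the Lai–Robbins theorem in which the horizon is infinite and $\epsilon$ tends to zero. Let $L_\mu(\epsilon)$ be the expected total number of $\epsilon$-suboptimal plays on instance $\mu$. We define an exponent $p=p(\mu)$ and, when $p>2$, a constant $c(\mu)$. Among strategies for which $L$ is always finite,

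$$\min\ \limsup_{\epsilon\to0}\ \epsilon^{p}L_\mu(\epsilon)=c(\mu),$$

and one strategy attains the minimum at all these instances (Theorems 2 and 4). This includes instances with tied, degenerate or boundary maxima. If the constant may be inflated by a factor $\rho\in[1,2-2/p]$, the smallest possible standard regret is $T^{(1-1/p)/\rho+o(1)}$.

### 1.1 Related Work

Cai et al. (2021) extended the lenient regret to kernelized bandits and gave horizon-free bounds that hold with probability $1-\delta$. Uniform-PAC bounds (Dann et al., 2017) and uniform last-iterate bounds (Liu et al., 2024) cover all levels at once, also with probability $1-\delta$. For linear bandits they give $\tilde O(\epsilon^{-2})$ mistakes (He et al., 2021). On the failure event, these guarantees allow infinitely many mistakes. Our lower bound shows that removing this event changes the exponent from $2$ to $p$, which can be arbitrarily large.

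The closest work is by Sukenik and Merlis (2026). For finitely many arms, they count the rounds in which the agent's *distribution over arms* is $\epsilon$-suboptimal. They show that Thompson sampling keeps the expected count finite for all $\epsilon$, and they prove a lower bound of order $1/\epsilon$. Their criterion allows bad arms to be played infinitely often. We impose the same requirement on the arms that are actually played, so the answer depends on the structure of the class.

Our constant is a local version of the allocation programs of Lai and Robbins (1985) and Graves and Lai (1997). Those programs are attained, for finitely many arms, by Lattimore and Szepesvári (2017) and Dong and Ma (2023). We borrow their scheme of planning from an estimate, testing, and recovering when the test fails. We also use barycentric spanners (Awerbuch and Kleinberg, 2008), phased elimination (Lattimore and Szepesvári, 2020) and the method of mixtures (Abbasi-Yadkori et al., 2011).

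The idea that local experiments reveal an analytic payoff goes back to Aghion et al. (1991), in a noiseless model. Shrinking perturbations give almost sure convergence in unimodal stochastic approximation (Kiefer and Wolfowitz, 1952; Blum, 1954) and in parametric pricing (den Boer and Zwart, 2014). Hanneke and Wang (2024) characterize the classes in which a near-optimal arm can be identified, and Slivkins et al. (2025) characterize the success of the greedy rule.

## 2 Setting

The arms form a compact metric space $X$. The mean reward is an unknown function $\mu$ in a known class $\mathcal M\subset C(X)$. In round $t$, the agent plays $x_t$ and observes $\mu(x_t)$ plus independent $N(0,1)$ noise. Strategies may be randomized, and they receive neither a horizon nor a leniency level. We write

$$\mu^*=\max_X\mu,\qquad \Delta(x)=\mu^*-\mu(x),\qquad \Delta_t=\Delta(x_t),\qquad G_u=G_u(\mu)=\{x:\Delta(x)\le u\}.$$

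The standard regret is $R(T)=\mathbb E\sum_{t\le T}\Delta_t$. A class is *$\sigma$-compact* if it is a countable union of sets that are compact in the supremum norm. Asymptotic notation hides deterministic constants that may depend on the class, the instance and the strategy.

### 2.1 Lenient Regret at All Levels

The lenient regret is $\mathbb E\sum_{t\le T}f(\Delta_t)$, where the gap function $f\ge0$ vanishes on $[0,\epsilon]$. For every $T$, it is at most $\sup f$ times

$$L_\mu(\epsilon)=\mathbb E_\mu\sum_{t=1}^\infty\mathbf 1\{\Delta_t>\epsilon\}.$$

**Definition 1.** A strategy is *fully lenient* over $\mathcal M$ if $L_\mu(\epsilon)<\infty$ for all $\mu\in\mathcal M$ and all $\epsilon>0$.

A fully lenient strategy has $\Delta_t\to0$ almost surely. The following configuration prevents this.

**Definition 2.** Two functions $\mu,\mu'\in\mathcal M$ form a *locally confusing pair* if $\max\mu'>\mu^*$ and $\mu'=\mu$ on $G_u(\mu)$ for some $u>0$.

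### 2.2 Linear Bandits

Let $\phi:X\to\mathbb R^D$ be continuous, with linearly independent coordinates and $|\phi|\le1$. The linear class is $\mathcal L=\{\langle\theta,\phi\rangle:\theta\in\mathbb R^D\}$. We identify each function with its parameter, write $|h|$ for the Euclidean norm, and put $\|h\|_V^2=h^\top Vh$.

We call $\mathcal L$ *tame* if $X\subset\mathbb R^d$ and $\phi$ are globally subanalytic and $\mathcal L$ has no locally confusing pair. The first condition holds for all semialgebraic arm sets and features. Both hold when $X$ is a cube or a ball and $\phi$ is real-analytic on a neighborhood of $X$.

**Lemma 1.** *Let $\mathcal L$ be tame and $\mu\in\mathcal L$. There are rationals $0\le p_1<\dots<p_J$ and a decomposition $\mathcal L=H_1\oplus\dots\oplus H_J$ into nonzero subspaces such that, uniformly over $h=h_1+\dots+h_J$ and $u\in(0,1]$,*

$$\max_{G_u}h^2\asymp\sum_{i=1}^J|h_i|^2u^{p_i}.$$

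Set $p=p(\mu)=p_J$ and $H=H_J$. Thus $H$ consists of the perturbations that are least visible near the optimum. The information that the $u$-optimal arms offer against them is

$$I_\mu(u)=\max_{\xi}\ \inf\Big\{\tfrac12\int h^2\,d\xi\ :\ h\in H,\ \max(\mu+h)>\mu^*\Big\},$$

where $\xi$ ranges over probability measures on $G_u$.

**Lemma 2.** *If $p>2$, then $c(\mu)=\lim_{u\to0}u^p/I_\mu(u)$ exists and lies in $(0,\infty)$.*

Both lemmas are proved in Appendix B. The case $p>2$ is the usual one for models richer than a quadratic. Suppose that $\phi$ is analytic, $D>\binom{d+2}{2}$, and $\Delta(x)$ is at least a positive multiple of $|x-x^*|^2$. Then some nonzero $h$ vanishes to third order at $x^*$, so $p\ge3$.

## 3 Lower Bounds

We begin with the qualitative obstruction, which applies to any class.

**Theorem 1.** *If $\mu,\mu'$ form a locally confusing pair, then no strategy has $\Delta_t\to0$ almost surely under both.*

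When there is no such pair, the agent can check its beliefs using only good arms. It must still gather about $\ln T$ units of information by time $T$, and a play with gap $\Delta$ supplies at most about $\Delta^p/c(\mu)$ of them.

**Theorem 2.** *Let $\mathcal L$ be tame, and let $\mu\in\mathcal L$ have $p=p(\mu)>2$. Every fully lenient strategy over $\mathcal L$ satisfies*

$$\liminf_{T\to\infty}\frac{\mathbb E_\mu\sum_{t\le T}\Delta_t^p}{\ln T}\ge c(\mu)\qquad\text{and}\qquad\limsup_{\epsilon\to0}\epsilon^pL_\mu(\epsilon)\ge c(\mu).$$

*Moreover, if $\limsup_{\epsilon\to0}\epsilon^pL_\mu(\epsilon)\le\rho\,c(\mu)$ for some finite $\rho$, then*

$$\liminf_{T\to\infty}\frac{\ln R(T)}{\ln T}\ge\frac{1-1/p}{\rho}.$$

The proofs are in Appendix C. The last inequality says that an optimal mistake count forces standard regret at least $T^{1-1/p-o(1)}$.

## 4 Algorithms for Lenient Regret at All Levels

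### 4.1 General Classes

**Theorem 3.** *For a $\sigma$-compact class $\mathcal M\subset C(X)$, the following are equivalent:*

1. *$\mathcal M$ has no locally confusing pair.*
2. *Some strategy is fully lenient over $\mathcal M$.*
3. *Some strategy has $\Delta_t\to0$ almost surely under every $\mu\in\mathcal M$.*

To describe the strategy, assume (1) and write $\mathcal M$ as an increasing union of compact classes $\mathcal M_j$. For each $j$ there is $\eta_j\in(0,1/j]$ such that, for all $\mu,\mu'\in\mathcal M_j$,

$$|\mu'-\mu|\le2\eta_j\text{ on }G_{1/j}(\mu)\quad\Longrightarrow\quad\max\mu'\le\mu^*+1/j.\tag{1}$$

Otherwise, a limit of counterexamples would agree on $G_{1/(2j)}(\mu)$ and have $\max\mu'\ge\mu^*+1/j$, so it would be a locally confusing pair.

By equicontinuity, $X$ has a finite Borel partition on whose cells each member of $\mathcal M_j$ varies by at most $\eta_j/2$. Given a set $A$, sample one arm of $A$ in each cell that meets $A$. If $\mu\in\mathcal M_j$, this estimates $\mu$ on $A$ within $\eta_j$, with failure probability $\delta\le1/2$, using at most $B_j\ln(1/\delta)$ plays. The constant $B_j$ does not depend on $A$. Put $j_k=\max\{j\le k:B_j\le kB_1\}$, which is nondecreasing and tends to infinity.

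> **Algorithm 1: Eliminate and Audit**
>
> For runs $i=1,2,\dots$: set $A=X$, and for phases $k=i,i+1,\dots$, with $j=j_k$:
>
> 1. Compute an estimate $\hat\mu$ on $A$ with accuracy $\eta_j$ and failure probability $2^{-k-1}$.
> 2. If some $\mu'\in\mathcal M_j$ is within $\eta_j$ of $\hat\mu$ on $A$ and has $\max\mu'>\max_A\hat\mu+2/j$, end the run.
> 3. Otherwise, replace $A$ by $\{x\in A:\hat\mu(x)\ge\max_A\hat\mu-3/j\}$.

*Proof of Theorem 3.* Statement (2) implies (3), and Theorem 1 shows that (3) implies (1). We assume (1) and show that Algorithm 1 is fully lenient.

Fix $\mu$ and $\epsilon$. Choose $k_1$ such that $\mu\in\mathcal M_{j_k}$ and $6/j_k\le\epsilon$ for all $k\ge k_1$. Consider a phase $k\ge k_1$ whose estimate is accurate.

*If the run continues, the new active set is good.* The function $\mu$ is a candidate in step 2, so $\mu^*\le\max_A\hat\mu+2/j$. Every retained arm therefore has $\mu(x)\ge\max_A\hat\mu-4/j\ge\mu^*-6/j$. This holds whatever happened in earlier phases.

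*If $A\supset G_{1/j}$, the run continues and this inclusion is preserved.* By (1), every candidate has $\max\mu'\le\mu^*+1/j\le\max_A\hat\mu+2/j$. Every $x\in G_{1/j}$ has $\hat\mu(x)\ge\mu^*-2/j\ge\max_A\hat\mu-3/j$.

Phase $k$ has at most $n_k=B_1k(k+1)$ plays. By the first observation, given that run $i$ starts, its expected number of plays with gap above $\epsilon$ is at most

$$n_i+\sum_{k\le k_1}n_k+\sum_{k\ge1}2^{-k-1}n_{k+1}.$$

By the second, a run $i\ge k_1$ ends only if one of its estimates is inaccurate, which has conditional probability at most $1/2$. So run $i$ starts with probability at most $2^{k_1-i}$. Summing over $i$ gives $L_\mu(\epsilon)<\infty$. ∎

### 4.2 An Optimal Algorithm for Linear Bandits

Attaining $c(\mu)$ takes more care. The agent must pool information over many scales of near-optimality. However, the usual confidence ellipsoid for pooled adaptive data has a log-determinant term of order $\ln T$, which would spoil the constant. We therefore cap the precision that each epoch contributes to the pool. The pooled estimate only locates the optimum coarsely, and fresh samples supply the fine gap estimates.

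Define the squared width of a set by $\lambda(A)=\inf_{|h|=1}\sup_Ah^2$, with $\lambda(\emptyset)=0$. Lemma 1 gives $\lambda(G_u)\asymp u^p$. The routine $\mathrm{Est}(A,\eta,\delta)$ of Appendix A makes $\Theta(\eta^{-2}\ln(1/\delta))$ plays in $A$. It returns a member of $\mathcal L$ that is within $\eta$ of $\mu$ on $A$ with probability at least $1-\delta$.

The algorithm has one parameter $\rho\ge1$. Put

$$t_k=\lceil e^{k^2}\rceil,\quad a_k=t_{k+1}^{-\rho/2},\quad\tau_k=e^{-\sqrt k},\quad\gamma_k=e^{-k^{1/3}},\quad\beta_k=\sqrt{2\rho}\,(k+3),\quad m_k=\lceil k^6/\gamma_k^2\rceil .$$

Epoch $k$ starts with a bounded, positive gap estimate $g_k$. A list of arms $(z_s)_{t_k<s\le t_{k+1}}$ is *admissible* if $V=\sum_s\phi(z_s)\phi(z_s)^\top$ satisfies $V\succeq I$ and

$$\sqrt{4\rho k}\,\|\phi(x)\|_{V^{-1}}\le(1-k^{-1/4})g_k(x)+\tau_k\qquad\text{for all }x\in X.\tag{2}$$

Choose $k_0\ge4$, depending only on $\phi$ and $\rho$, so that for all $k\ge k_0$ we have $8k\gamma_k>a_{k+1}$ and cycling through a spanner of $X$ is admissible for every $g_k$.

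> **Algorithm 2: Probe and Refine**
>
> Set $g_{k_0}\equiv1$. For epochs $k=k_0,k_0+1,\dots$:
>
> 1. **Probe.** Let $\hat p_k=\max\{2,\,-k^{-3/2}\ln\lambda(\{g_k\le e^{-k^{3/2}}\})\}\in[2,\infty]$. Choose an admissible list whose score $\max_sg_k(z_s)(s/t_k)^{1/\hat p_k}$ is within a factor $1+1/k$ of the infimum. Play it. Let $V_k$ be its matrix and $\tilde\mu_k$ the least-squares estimate from these plays.
> 2. **Pool.** Set $U_k=(V_k^{-1}+\tau_k^4I)^{-1}$, $W_k=\sum_{j=k_0}^kU_j$ and $\bar\mu_k=W_k^{-1}\sum_{j=k_0}^kU_j\tilde\mu_j$.
> 3. **Test.** If $\beta_k\|\phi(x)\|_{W_k^{-1}}\le(1-1/k)(\max\bar\mu_k-\bar\mu_k(x))+\gamma_k$ for all $x$, set $\hat\mu=\bar\mu_k$. Otherwise, replay the list $m_k$ times and let $\hat\mu$ be the least-squares estimate from the replays.
> 4. **Refine.** Set $g=\max\hat\mu-\hat\mu$ and $A=\{g\le3k\gamma_k\}$. For $v=8k\gamma_k,4k\gamma_k,\dots$, halving up to and including the first $v\le a_{k+1}$:
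>    - let $\nu=\mathrm{Est}(A,v/(4k),e^{-k^3})$;
>    - overwrite $g$ on $A$ by $\max_A\nu-\nu$;
>    - replace $A$ by $\{x\in A:g(x)\le v/2\}$.
> 5. Set $g_{k+1}=g+a_{k+1}$.

**Theorem 4.** *Let $\mathcal L$ be tame and $\rho\ge1$. Algorithm 2 is fully lenient over $\mathcal L$. For every $\mu\in\mathcal L$, with $\bar p=\max\{p(\mu),2\}$,*

$$L_\mu(\epsilon)\le\epsilon^{-\bar p-o(1)}\qquad\text{and}\qquad R(T)\le T^{\max\{1/2,\ (1-1/\bar p)/\rho\}+o(1)}.$$

*If $p=p(\mu)>2$, then*

$$\limsup_{\epsilon\to0}\epsilon^pL_\mu(\epsilon)\le\rho\,c(\mu).$$

**Comparison to the lower bound:** With $\rho=1$, the algorithm attains the constant of Theorem 2 at every instance with $p>2$. It needs no knowledge of $p$ and no bound on $|\mu|$. For $1\le\rho\le2-2/p$, its regret exponent also matches Theorem 2. With $\rho=2$, it has standard regret $T^{1/2+o(1)}$ on all instances and loses at most a factor of two in the constant.

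### 4.3 Regret Analysis

Fix $\mu$. Let $E_k$ be the event that

- $\|\bar\mu_k-\mu\|_{W_k}\le\beta_k$;
- all calls to Est in epoch $k$ are accurate;
- if replays occur in epoch $k$, then $|\hat\mu-\mu|\le\gamma_k/k$.

Let $F_k=E_k\cap\{\|\bar\mu_k-\mu\|_{W_k}^2\le4k\}$ and $\bar F_k=\bigcap_{k^{3/4}-1\le j\le k}F_j$. The events $E_k$ keep the gaps small, while the more demanding events $F_k$ give the sharp constant. The following lemmas hold for all $k$ beyond a deterministic threshold. They are proved in Appendix D.

**Lemma 3.** *$\Pr(E_k^c)\le e^{-\rho(k+3)^2+O(\sqrt k)}$ and $\Pr(F_k^c)=O(e^{-k})$.*

**Lemma 4.** *On $E_k$, the arms played at stage $v$ of the refinement have gaps at most $2v$, and*

$$|g_{k+1}(x)-\Delta(x)-a_{k+1}|\le g_{k+1}(x)/k\quad\text{whenever }\min\{g_{k+1}(x),\Delta(x)\}\le\gamma_k.$$

*On $F_k$, we have $g_{k+1}=(1+O(k^{-1/2}))(\Delta+a_{k+1})$ uniformly on $X$.*

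**Lemma 5.** *Consider the list chosen in epoch $k$.*

*(a) On $E_{k-1}$, $\Delta(z_s)=O\big((k\tau_k^{-2}/s)^{1/\bar p}\big)$ for all $s$.*

*(b) Fix $c'>\rho\,c(\mu)$, where $p>2$. On $F_{k-1}$, $\Delta(z_s)\le(c'/s)^{1/p}$ for all $s$.*

**Lemma 6.** *On $\bar F_k$, the test in epoch $k$ passes.*

*Proof of Theorem 4.* Each epoch has a deterministic bound on its length, so any fixed number of initial epochs contributes $O(1)$. We divide the remaining plays into three groups.

**(A) Plays after a failure.** These are the refinement plays of epoch $k$, and the probes and replays of epoch $k+1$, when $E_k$ fails. Their number is at most

$$O(k^5t_{k+2}^\rho)+(m_{k+1}+1)t_{k+2}\le e^{\rho(k+2)^2+O(\sqrt k)}.$$

By Lemma 3, their expected number over all epochs is finite.

**(B) Refinement plays on $E_k$.** Stage $v$ has $O(k^5/v^2)$ plays, each with gap at most $2v$. Hence at most $O(k^5/\epsilon^2)$ plays of the epoch have gap above $\epsilon$. There are none unless $16k\gamma_k>\epsilon$, which requires $k=O(\ln^3(1/\epsilon))$. The total is $O(\epsilon^{-2}\ln^{18}(1/\epsilon))$.

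**(C) Probes and replays on $E_{k-1}$.** By Lemma 5(a), an entry $z_s$ can have gap above $\epsilon$ only if $s\le Bk\tau_k^{-2}\epsilon^{-\bar p}$, for a constant $B$. Let $N_k(\epsilon)$ be the number of such $s$ in $(t_k,t_{k+1}]$. It vanishes unless $k=O(\sqrt{\ln(1/\epsilon)})$. Also,

$$(m_k+1)N_k(\epsilon)\le e^{O(\sqrt k)}\epsilon^{-\bar p}.$$

So this group contributes at most $\epsilon^{-\bar p-o(1)}$. Together with (A) and (B), this proves full leniency and the first bound.

Now let $p>2$ and $c'>\rho c(\mu)$. Groups (A) and (B) contribute $o(\epsilon^{-p})$. On $\bar F_k$ there are no replays, by Lemma 6, and only entries with $s<c'\epsilon^{-p}$ can have gap above $\epsilon$, by Lemma 5(b). Different epochs use different indices $s$, so these epochs contribute at most $c'\epsilon^{-p}$ in total. The rest of group (C) has expectation at most

$$\sum_k\Pr(\bar F_k^c)(m_k+1)N_k(\epsilon).$$

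After multiplication by $\epsilon^p$, the $k$th term is at most $e^{-k^{3/4}+O(\sqrt k)}$. It also tends to zero with $\epsilon$, because $N_k(\epsilon)\le t_{k+1}$. By dominated convergence, the sum is $o(\epsilon^{-p})$. Letting $c'\downarrow\rho c(\mu)$ gives the sharp bound.

Finally, suppose round $T$ lies in epoch $k>k_0$. The last refinement stage of the previous epoch gives $T\ge a_k^{-2}\ge t_k^\rho$. Through epoch $k$, group (B) has regret at most $t_k^{\rho/2+o(1)}$. Group (C) has regret at most $e^{O(\sqrt k)}\sum_{s\le t_{k+1}}s^{-1/\bar p}=t_k^{1-1/\bar p+o(1)}$. Group (A) has bounded expected regret. Substituting $t_k\le T^{1/\rho}$ completes the proof. ∎

## 5 Examples

**Polynomial rewards.** Let $\mathcal L$ be the polynomials of total degree at most $n\ge3$ on $[0,1]^d$. Suppose that $\mu$ has a unique maximizer $x^*$, in the interior, with negative definite Hessian. Then $G_u$ lies between two balls of radius $\asymp\sqrt u$. Hence $p=n$ in every dimension, and $H$ consists of the homogeneous forms of degree $n$ in $x-x^*$.

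For $d=1$, the set $G_u$ has radius $(1+o(1))\sqrt{2u/|\mu''(x^*)|}$. One of the perturbations $\pm b(x-x^*)^n$ raises the maximum exactly when $|b|>\inf_{x\ne x^*}\Delta(x)/|x-x^*|^n$. Therefore

$$c(\mu)=2\left(\frac{|\mu''(x^*)|}{2}\right)^{n}\ \sup_{x\ne x^*}\frac{(x-x^*)^{2n}}{\Delta(x)^2}.$$

For $\mu(x)=x-x^3$ among cubics, the optimal bound is $(3\sqrt3/2+o(1))\epsilon^{-3}$. If instead the unique maximizer is an endpoint with nonzero slope, then $G_u$ has length $\asymp u$ and $p=2n$.

**Analytic and smooth rewards.** The real-analytic functions on $[0,1]^d$ are the union of the compact classes $\{\mu:|\partial^\alpha\mu|\le j^{|\alpha|+1}\alpha!\ \text{for all }\alpha\}$. By the identity theorem, they contain no locally confusing pair. Theorem 3 thus gives one fully lenient strategy for all of them.

No such strategy has $L_\mu(\epsilon)$ polynomially bounded at any $\mu$ with a unique nondegenerate interior maximizer. To see this, apply Theorem 2 to the span of $\mu$ and the polynomials of degree $n$, where $p\ge n$, and let $n$ grow.

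In $C^\infty([0,1]^d)$, adding a bump away from the maximizer creates a locally confusing pair. So even almost sure convergence is impossible there.

## 6 Summary and Future Work

We characterized the $\sigma$-compact classes in which the lenient regret can be bounded at all levels. For tame linear bandits and instances with $p>2$, we found its optimal exponent, its optimal constant and its tradeoff with the standard regret.

Several questions remain open. For $p\le2$, we proved only the upper bound $\epsilon^{-2-o(1)}$. There, locating the maximizer can cost as much as certifying it, so a different program is probably needed. Our guarantees are asymptotic, and Algorithm 2 is not computationally efficient. It would also be interesting to find exact constants for nonlinear classes and for reinforcement learning.

## A Useful Results for the Analysis

**Fact 1** (Bretagnolle–Huber inequality and divergence decomposition; Lattimore and Szepesvári, 2020, Chapters 14–15). For any strategy and any event $B$ determined by the first $T$ rounds,

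$$\Pr\nolimits_\mu(B^c)+\Pr\nolimits_{\mu'}(B)\ge\tfrac12\exp\Big(-\tfrac12\mathbb E_\mu\sum_{t\le T}(\mu'-\mu)^2(x_t)\Big).$$

**Fact 2** (van den Dries and Miller, 1996). Globally subanalytic sets are closed under first-order definitions, and globally subanalytic families of nonempty sets admit Borel selections. A globally subanalytic function $\psi:(0,1)\to[0,\infty)$ either vanishes near $0$ or satisfies $\psi(u)\sim bu^\alpha$ as $u\to0$, with $b>0$ and $\alpha$ rational.

We apply this to $\psi(u)=\max_{G_u}q$, where $q$ is a finite sum of squares of members of $\mathcal L$. The selection statement lets us make the choices in Algorithm 2 measurably.

**Fact 3** (Awerbuch and Kleinberg, 2008). Every nonempty compact $A\subset X$ has a *spanner*: arms $y_1,\dots,y_D\in A$, possibly repeated, such that each $\phi(x)$ with $x\in A$ is a combination of the $\phi(y_i)$ with coefficients in $[-1,1]$.

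Thus $\max_A|h|\le\sum_i|h(y_i)|$. Cycling through a spanner for $N$ rounds gives

$$\sum_sh(z_s)^2\ge\frac{\lfloor N/D\rfloor}{D}\max_Ah^2.\tag{3}$$

The routine $\mathrm{Est}(A,\eta,\delta)$ plays each $y_i$ exactly $\lceil8D^2\eta^{-2}\ln(2D/\delta)\rceil$ times. It returns a member of $\mathcal L$ that minimizes the largest discrepancy from the $D$ empirical means. With probability at least $1-\delta$, all these means are within $\eta/(2D)$ of the truth. The output is then within $\eta/D$ of $\mu$ at each $y_i$, and hence within $\eta$ on $A$.

**Fact 4.** Let $\nu,\nu'\in C(X)$ have gap functions $\Delta_\nu,\Delta_{\nu'}$. If $|\nu'(x)-\nu(x)|\le\kappa\Delta_\nu(x)+b$ for all $x$, with $0\le\kappa\le1$, then $|\Delta_{\nu'}-\Delta_\nu|\le\kappa\Delta_\nu+2b$.

Indeed, $\nu'\le\max\nu+b$ everywhere, and $\nu'\ge\max\nu-b$ at a maximizer of $\nu$. So the two maxima differ by at most $b$.

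## B Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

A nonzero $h\in\mathcal L$ cannot vanish on any $G_u$ with $u>0$. Otherwise, $\mu$ and $\mu+bh$ would form a locally confusing pair for a suitable real $b$. By Fact 2, $\max_{G_u}h^2\sim b_hu^{\alpha(h)}$ with $b_h>0$ and rational $\alpha(h)\ge0$. Put $\alpha(0)=\infty$.

Since $\alpha(h+h')\ge\min\{\alpha(h),\alpha(h')\}$, the superlevel sets of $\alpha$ are nested subspaces. So $\alpha$ takes finitely many finite values $p_1<\dots<p_J$. Let $H_i$ be a complement of $\{\alpha>p_i\}$ in $\{\alpha\ge p_i\}$.

On $H_i$, consider the seminorms $h\mapsto u^{-p_i/2}\max_{G_u}|h|$. They are bounded on a basis uniformly in $u\in(0,1]$, so they are uniformly Lipschitz. They converge pointwise to a norm as $u\to0$, and hence uniformly on the unit sphere. Together with the monotonicity of $G_u$, this gives

$$\max_{G_u}|h_i|\asymp M_i(u):=|h_i|u^{p_i/2}\qquad(h_i\in H_i,\ 0<u\le1).$$

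The upper bound of the lemma follows from the triangle inequality.

For the lower bound, we find a nearby scale at which the components cannot cancel. Fix a large constant $Q$, and choose $S>1$ with $S^{(p_{i+1}-p_i)/2}>Q^2$ for all $i$. Consider the scales $uS^{-n}$ for $0\le n\le J^2$. For each pair of nonzero components, the ratio $M_i/M_j$ lies in $[1/Q,Q]$ at no more than one of these scales. Hence there is a scale $u'$ among them at which the largest $M_i(u')$ exceeds all the others by a factor $Q$.

If $Q$ is large enough, the triangle inequality gives a constant $b>0$, independent of $h$ and $u$, such that

$$\max_{G_u}|h|\ge\max_{G_{u'}}|h|\ge b\max_iM_i(u')\ge bS^{-J^2p/2}\max_iM_i(u).\qquad∎$$

### B.2 Proof of Lemma 2

For $h\in H$, Lemma 1 gives $|h(x)|=O(|h|\Delta(x)^{p/2})$. Since $p>2$,

$$\|h\|_\Delta=\sup_{x:\Delta(x)>0}\frac{|h(x)|}{\Delta(x)}$$

is a norm on $H$. At least one of $\mu\pm h$ has maximum above $\mu^*$ if and only if $\|h\|_\Delta>1$. Let $\mathcal P$ be the convex hull of $\{hh^\top:h\in H,\ \|h\|_\Delta=1\}$, which is compact. For $P\in\mathcal P$, put $q_P(x)=\frac12\phi(x)^\top P\phi(x)$. By the minimax theorem,

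$$I_\mu(u)=\max_\xi\min_{\|h\|_\Delta=1}\tfrac12\int h^2d\xi=\min_{P\in\mathcal P}\max_{G_u}q_P.\tag{4}$$

On $G_u$, the orthogonal projection of $\phi(x)$ onto $H$ has squared norm $O(u^p)$. So the functions $P\mapsto u^{-p}\max_{G_u}q_P$ are uniformly bounded and uniformly Lipschitz on $\mathcal P$. They converge pointwise by Fact 2, and therefore uniformly.

They are also bounded away from zero. Indeed, by Carathéodory's theorem, $q_P\ge h^2/(2D^2+2)$ for some $h$ with $\|h\|_\Delta=1$, and Lemma 1 applies to this $h$. Thus $u^{-p}I_\mu(u)$ has a finite positive limit $1/c(\mu)$. ∎

Taking $P$ to minimize the limit function yields a further conclusion. There is a finite convex combination $q=\frac12\sum_l\pi_l(h^{(l)})^2$, with $h^{(l)}\in H$ and $\|h^{(l)}\|_\Delta=1$, such that

$$\max_{G_u}q\sim u^p/c(\mu)\qquad(u\to0).\tag{5}$$

## C Proofs of Lower Bounds

### C.1 Proof of Theorem 1

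Let $\mu'=\mu$ on $G=G_u(\mu)$, and suppose that $\Delta_t\to0$ almost surely under $\mu$. For some $t_0$, the event $B=\{x_t\in G\text{ for all }t>t_0\}$ has positive probability under $\mu$.

Let $Z_T>0$ be the likelihood ratio of $\mu'$ to $\mu$ for the first $T$ rounds. On $B_T=\{x_t\in G\text{ for }t_0<t\le T\}$, we have $Z_T=Z_{t_0}$. Hence

$$\Pr\nolimits_{\mu'}(B)=\lim_T\mathbb E_\mu[Z_{t_0}\mathbf 1_{B_T}]=\mathbb E_\mu[Z_{t_0}\mathbf 1_B]>0.$$

On $B$, all gaps under $\mu'$ after time $t_0$ are at least $\max\mu'-\mu^*>0$. ∎

### C.2 Proof of Theorem 2

Take $q$ from (5) and fix $\eta>0$. For each $l$, choose the sign so that $\mu'=\mu\pm(1+\eta)h^{(l)}$ has maximum above $\mu^*$. Since $\max_{G_\epsilon}|h^{(l)}|\to0$, there is $\epsilon>0$ such that every arm of $G_\epsilon(\mu)$ has gap above $\epsilon$ under $\mu'$.

Let $B$ be the event that more than half of the first $T$ plays lie in $G_\epsilon(\mu)$. Markov's inequality gives $\Pr_\mu(B^c)\le2L_\mu(\epsilon)/T$ and $\Pr_{\mu'}(B)\le2L_{\mu'}(\epsilon)/T$. Apply Fact 1 and average over $l$ with weights $\pi_l$ to obtain

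$$(1+\eta)^2\,\mathbb E_\mu\sum_{t\le T}q(x_t)\ge\ln T-O(1).$$

By (5), there is $u_0>0$ such that $q(x)\le(1+\eta)\Delta(x)^p/c(\mu)$ on $G_{u_0}$. The plays outside $G_{u_0}$ contribute at most $L_\mu(u_0)\max q<\infty$. Letting $T\to\infty$ and then $\eta\to0$ proves the first inequality.

Now suppose that $\limsup\epsilon^pL_\mu(\epsilon)\le\rho c(\mu)$ for some finite $\rho>0$. We integrate over leniency levels, as in Claim 1 of Merlis and Mannor (2021). As $u\to0$,

$$\mathbb E_\mu\sum_{t\ge1}\Delta_t^p\mathbf 1\{\Delta_t>u\}=u^pL_\mu(u)+\int_u^{\max\Delta}p\epsilon^{p-1}L_\mu(\epsilon)\,d\epsilon\le(\rho c(\mu)+o(1))\,p\ln\frac1u .$$

Among the first $T$ plays, those with gap at most $u$ contribute at most $\min\{Tu^p,\ u^{p-1}R(T)\}$.

Taking $u=T^{-1/p}$ and comparing with the first inequality gives $\rho\ge1$, which proves the second inequality. The first inequality also implies $R(T)\to\infty$. Taking $u=R(T)^{-1/(p-1)}$ then gives

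$$(1-o(1))\ln T\le(\rho+o(1))\frac p{p-1}\ln R(T),$$

which is the third. ∎

## D Proofs of Upper Bounds

### D.1 Proof of Lemma 3

Given the history before the probe of epoch $j$, the matrices $V_j,U_j$ are fixed and $\tilde\mu_j-\mu\sim N(0,V_j^{-1})$. Put

$$S_k=\sum_{j=k_0}^kU_j(\tilde\mu_j-\mu)=W_k(\bar\mu_k-\mu).$$

Since $U_jV_j^{-1}U_j\preceq U_j$, successive conditioning gives $\mathbb E\exp(\langle h,S_k\rangle-\frac12\|h\|_{W_k}^2)\le1$ for every $h$. Integrating over $h\sim N(0,k^2I)$ yields

$$\mathbb E\Big[\det(I+k^2W_k)^{-1/2}\exp\big(\tfrac12S_k^\top(W_k+k^{-2}I)^{-1}S_k\big)\Big]\le1.$$

We have $\frac12I\preceq W_k\preceq k\tau_k^{-4}I$. So the determinant is at most $e^{O(\sqrt k)}$, and $W_k+k^{-2}I\preceq(1+2k^{-2})W_k$. By Markov's inequality,

$$\Pr\big(\|\bar\mu_k-\mu\|_{W_k}^2>z\big)\le\exp\Big(O(\sqrt k)-\frac{z}{2(1+2k^{-2})}\Big).$$

We use this with $z=\beta_k^2$ and with $z=4k$.

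The other failures are negligible. There are $O(k^2)$ calls to Est, each failing with probability at most $e^{-k^3}$. The replay error is conditionally Gaussian with covariance at most $I/m_k$. Its norm exceeds $\gamma_k/k$ with probability at most $\Pr(\chi_D^2>k^4)=O(e^{-k^3})$. ∎

### D.2 Proof of Lemma 4

Let $\hat\Delta=\max\hat\mu-\hat\mu$, and let $A_0=\{\hat\Delta\le3k\gamma_k\}$ be the initial active set. On $E_k$, either outcome of the test gives $|\hat\mu(x)-\mu(x)|\le(1-1/k)\hat\Delta(x)+\gamma_k$. By Fact 4,

$$\hat\Delta/k-2\gamma_k\le\Delta\le2\hat\Delta+2\gamma_k .$$

Hence $G_{\gamma_k}\subset A_0\subset G_{8k\gamma_k}$.

Suppose the active set at stage $v$ contains a maximizer of $\mu$. After the overwrite, $|g-\Delta|\le v/(2k)$ on this set. So the maximizer survives, and every survivor has gap at most $v/2+v/(2k)\le v$. Induction proves the claim about the played arms.

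An arm removed at stage $v$ has $g>v/2$, so its final error is at most $g/k$. An arm present at the last stage has error at most $a_{k+1}/k$. This proves the displayed estimate throughout $A_0$. Outside $A_0$, both $g_{k+1}$ and $\Delta$ exceed $\gamma_k$.

On $F_k$, either outcome of the test gives $|\hat\mu(x)-\mu(x)|\le2k^{-1/2}(\hat\Delta(x)+\gamma_k)$. Outside $A_0$, Fact 4 then gives $|\Delta-\hat\Delta|\le4k^{-1/2}\hat\Delta$. There $g_{k+1}=\hat\Delta+a_{k+1}$, which proves the last claim. ∎

### D.3 Proof of Lemma 5

Work on $E_{k-1}$ and put $\sigma=e^{-k^{3/2}}$. Since $a_k\ll\sigma\ll\gamma_{k-1}$, Lemma 4 gives $G_{\sigma/4}\subset\{g_k\le\sigma\}\subset G_{2\sigma}$. By Lemma 1, $\hat p_k=\bar p+O(k^{-3/2})$. As $\ln(s/t_k)=O(k)$ within the epoch, we have $(s/t_k)^{1/\hat p_k}=(1+o(1))(s/t_k)^{1/\bar p}$ uniformly in $s$. The choice of the list therefore has the following property.

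> $(\ast)$ If some admissible list satisfies $g_k(z'_s)\le b\,s^{-1/\bar p}$ for all $s$, then the chosen list satisfies $g_k(z_s)\le(1+o(1))\,b\,s^{-1/\bar p}$ for all $s$.

**Part (a).** Let $w=(Bk\tau_k^{-2}/t_{k+1})^{1/\bar p}$, with $B$ a large constant, and cycle through a spanner of $G_w$. By (3) and Lemma 1, $V\succeq4\rho k\tau_k^{-2}I$, so this list is admissible.

Since $a_k\le w\le\gamma_{k-1}$, Lemma 4 shows that its arms have $g_k\le4w\le4(Bk\tau_k^{-2}/s)^{1/\bar p}$. By $(\ast)$, the chosen arms satisfy the last bound up to a factor $1+o(1)$. In particular, $g_k(z_s)\le\gamma_{k-1}$, and Lemma 4 gives $\Delta(z_s)\le2g_k(z_s)$.

**Part (b).** Fix $c''\in(\rho c(\mu),c')$. Put $u_s=(c''/s)^{1/p}$, $u_*=u_{t_{k+1}}$ and $n=\lfloor t_{k+1}/k\rfloor$. We construct an admissible list with $z'_s\in G_{u_s}$. Its first part measures the component in $H$, and its second part measures all the other components.

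For $t_k<s\le n$, draw $z'_s$ independently from a measure attaining $I_\mu(u_s)$. We have $\sum_{t_k<s\le n}1/s=(2+o(1))k$. By (4) and Lemma 2, the following holds in expectation for every $h\in H$:

$$\sum_{t_k<s\le n}h(z'_s)^2\ge(4+o(1))\,k\,\frac{c''}{c(\mu)}\,\|h\|_\Delta^2.\tag{6}$$

As a quadratic form on $H$, the $s$th summand has norm $O(u_s^p)=O(1/s)$. So the expected squared Frobenius distance of the sum from its mean is $O(\sum_{s>t_k}s^{-2})=o(1)$. We may therefore fix a realization for which (6) holds for all $h\in H$. For $n<s\le t_{k+1}$, cycle through a spanner of $G_{u_*}$.

Let $V$ be the matrix of this list, and take any $h\in\mathcal L$ with $\|h\|_V^2\le4\rho k$. By (3), $\max_{G_{u_*}}h^2=O(k/t_{k+1})=O(ku_*^p)$. Lemma 1 gives $|h_i|^2=O(ku_*^{p-p_i})$.

Write $h=h_J+h'$. Since $u_*=e^{-\Theta(k^2)}$, we have $|h'|\le\tau_k$. Using Lemma 1 again,

$$\sum_{t_k<s\le n}h'(z'_s)^2=O\Big(k\sum_{i<J}\sum_{s\le n}\frac1s\Big(\frac s{t_{k+1}}\Big)^{1-p_i/p}\Big)=O\Big(k\sum_{i<J}k^{-(1-p_i/p)}\Big)=o(k).$$

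By the triangle inequality, $\sum_{t_k<s\le n}h_J(z'_s)^2\le(4\rho+o(1))k$. As $c''>\rho c(\mu)$, (6) yields $\|h_J\|_\Delta\le1-\eta$ for a constant $\eta>0$.

Thus every such $h$ has $|h|=O(1)$, which implies $V\succeq I$ for large $k$. It also satisfies $|h(x)|\le(1-\eta)\Delta(x)+\tau_k$. Maximizing over $h$ gives

$$\sqrt{4\rho k}\,\|\phi(x)\|_{V^{-1}}\le(1-\eta)\Delta(x)+\tau_k.$$

On $F_{k-1}$, Lemma 4 gives $g_k=(1+o(1))(\Delta+a_k)$, so the list is admissible. Since $p>2$, we have $a_k=o(u_*)$, and hence $g_k(z'_s)\le(1+o(1))u_s$. By $(\ast)$, the chosen list has $\Delta(z_s)\le(1+o(1))u_s\le(c'/s)^{1/p}$. ∎

### D.4 Proof of Lemma 6

Work on $\bar F_k$, fix $x$, and put $b=(1-\frac12k^{-1/4})\Delta(x)+2e^{-k^{3/8}}$. For $k^{3/4}\le j\le k$, we have $\|\phi(x)\|_{U_j^{-1}}\le\|\phi(x)\|_{V_j^{-1}}+\tau_j^2$. Combining (2) with Lemma 4 on $F_{j-1}$ gives

$$\sqrt{4\rho j}\,\|\phi(x)\|_{U_j^{-1}}\le(1-\tfrac12j^{-1/4})\Delta(x)+2\tau_j\le b.$$

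Equivalently, $\|h\|_{U_j}^2\ge4\rho j\,h(x)^2/b^2$ for all $h$. We sum over $j$ and use $\sum_{k^{3/4}\le j\le k}4\rho j=(1+O(k^{-1/2}))\beta_k^2$. This gives

$$\beta_k\|\phi(x)\|_{W_k^{-1}}\le(1+O(k^{-1/2}))\,b.\tag{7}$$

On $F_k$, it follows that for every $x$,

$$|\bar\mu_k(x)-\mu(x)|\le2\sqrt k\,\|\phi(x)\|_{W_k^{-1}}=O(k^{-1/2})\big(\Delta(x)+e^{-k^{3/8}}\big).$$

Let $\bar\Delta$ be the gap function of $\bar\mu_k$. Fact 4 gives $\Delta\le(1+O(k^{-1/2}))\bar\Delta+e^{-k^{3/8}}$. Substituting into (7), we obtain for large $k$

$$\beta_k\|\phi(x)\|_{W_k^{-1}}\le(1-\tfrac13k^{-1/4})\bar\Delta(x)+O(e^{-k^{3/8}})\le(1-1/k)\bar\Delta(x)+\gamma_k.$$

This is the condition of the test. ∎
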